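# The Bernstein–von Mises theorem for nonregular models of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the true parameter lies on the boundary of the nonnegative orthant and the dimension is fixed, the posterior is known to converge to the product of a tilted truncated Gaussian law and Gamma laws. We determine how fast the dimension may grow. Suppose there are $p_0$ coordinates of Gaussian type and $p_1$ of Gamma type, and that $k$ of the former lie on the boundary under a prior with a pole there. For smooth models with sample size $n$, the total variation error is at most of order $\{(1+k)(p_0^2+p_1)/n\}^{1/2}$, and correctly specified models attain this order. The three kinds of coordinate thus have critical dimensions $n^{1/2}$, $n$ and $n^{1/3}$, the last being caused by a phase transition in the limit law. For emission tomography we obtain an explicit bound and, for balanced designs, a necessary and sufficient condition for the approximation to hold.

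## 1. Introduction

The Bernstein–von Mises (BvM) theorem justifies replacing the posterior distribution in a regular model by a Gaussian law [van der Vaart (1998)]. Since models in use often have many parameters, it matters how large the dimension $p$ may be relative to the sample size $n$. Panov and Spokoiny (2015) obtained the theorem when $p^3=o(n)$. Katsevich (2023a, 2023b) showed that $p^2=o(n)$ suffices for smooth models, and that in general the Laplace approximation needs this condition. These results concern a parameter in the interior of the parameter space.

Bochkina and Green (2014) found the limit when the true parameter is on the boundary of $[0,\infty)^p$ and $p$ is fixed. The $p_1$ coordinates in which the limiting log-likelihood has nonzero gradient concentrate at rate $n$ and have independent Gamma limits. The other $p_0$ coordinates concentrate at rate $\sqrt n$. Their limit is a Gaussian law, truncated by the constraints and tilted by the prior. Bochkina and Green also gave a finite-sample bound, based on uniform control of the log-likelihood near the true value. For a typical smooth model, that bound is at best of order $\sqrt{p_0/n}\,(p_0+p_1)$.

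Later work has taken three directions. Brunel (2026) removed the smoothness assumptions for log-concave posteriors and allowed more general convex constraints, in fixed dimension. Katsevich and Katsevich (2025) allowed growing dimension and a smooth curved boundary. They obtained a total variation error of order $p/\sqrt n$ with a single exponential direction. Wang, Chen and Chewi (2026) treated many exponential directions. Under a log-concave prior, and with nonzero gradient in every boundary coordinate, they proved a local Poincaré inequality for the posterior when $p_0p_1\ll n$. Their aim was to sample from the posterior rather than to approximate it.

In this paper we find the order of the error of the Bochkina–Green approximation when all the dimensions grow. We cover boundary coordinates with zero gradient, and priors whose density vanishes or is unbounded on the boundary. Over a natural class of smooth models, the approximation is valid exactly when
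$$(1+k)(p_0^2+p_1)=o(n).$$
Here $k$ is the number of boundary coordinates with zero gradient if the prior has a pole in these coordinates, and $k=0$ otherwise. In particular, the number of Gamma coordinates may be almost as large as $n$. They enter the upper bound through the sum of their prior exponents, so small exponents allow still more of them.

Our proof controls the gradient of the log-likelihood remainder instead of its size. For interior points this idea was used by Huggins et al. (2018), Dehaene (2019) and Kasprzak, Giordano and Broderick (2022). A Poincaré inequality for products of Gaussian and exponential type is also central to Wang, Chen and Chewi (2026).

Section 2 recalls the tomography problem and Section 3 sets out the model. Section 4 contains the main theorem, a matching lower bound and the underlying nonasymptotic inequality. We apply the results to generalised linear models in Section 5 and to tomography in Section 6, and close with a discussion. The proofs are in the Appendix.

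## 2. Motivating example

### 2.1. Emission tomography

In single photon emission computed tomography (SPECT), an image $\theta\in[0,\infty)^p$ is recovered from independent counts
$$N_i\sim\operatorname{Poisson}(\mathcal T A_i\theta).\tag{1}$$
Here $\mathcal T$ is the exposure time and $A_i$ is the $i$th row of a nonnegative matrix $A$ [Green (1990)]. Pixels containing no tracer put the true image $\theta^\star$ on the boundary.

The dimension is far from negligible. The real data analysed by Bochkina and Green (2014) have $2304$ pixels and $45{,}652$ photons. Refining the grid increases the numbers of both empty and occupied pixels.

### 2.2. Prior distribution

We consider possibly improper prior densities $e^{-U}$, with $U$ convex and continuously differentiable on $\mathbb R^p$. One example is the flat prior. Another is the Markov random field of Green (1990), in which $U$ is a positive multiple of $\sum\log\cosh\{(\theta_j-\theta_{j'})/\zeta\}$, summed over neighbouring pixels.

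## 3. Model formulation

### 3.1. Likelihood

The data $Y$ have law $\mathbb P$. They are modelled by densities $p_\sigma(y\mid\theta)$, $\theta\in\Theta\subseteq[0,\infty)^p$, where $\sigma$ is a noise level; for $n$ i.i.d. observations, $\sigma^2=1/n$. The model need not be correctly specified, and all its ingredients, including $p$, may depend on $\sigma$.

Put $\ell_Y(\theta)=\sigma^2\log p_\sigma(Y\mid\theta)$. Let $\ell^\star$ be a deterministic function, typically $\mathbb E\ell_Y$, that is maximised over $\Theta$ at $\theta^\star$. Derivatives on the boundary are one-sided. Following Bochkina and Green (2014), we suppose that the coordinates are partitioned into
$$S_0=\{j:\nabla_j\ell^\star(\theta^\star)=0\},\qquad S_1=\{j:\nabla_j\ell^\star(\theta^\star)<0\},$$
with $\theta^\star_{S_1}=0$, and we put $S_0^\star=\{j\in S_0:\theta_j^\star=0\}$. These three sets have sizes $p_0$, $p_1$ and $p_0^\star$. Define
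$$\Omega=-\nabla^2_{S_0,S_0}\ell^\star(\theta^\star),\qquad a=-\nabla_{S_1}\ell^\star(\theta^\star),\qquad a_*=\min(1,\min_j a_j).$$
We assume that $\Omega$ is positive definite.

### 3.2. Bayesian formulation

The prior $\pi$ is a $\sigma$-finite measure, and the posterior is proportional to $e^{\ell_Y(\theta)/\sigma^2}\pi(d\theta)$. If the posterior is improper, we set its tail probabilities, and its distance from any law, equal to $1$.

Near $\theta^\star$ the prior will behave like $\prod_{j\in S_0^\star\cup S_1}\theta_j^{\alpha_j-1}$ with $\alpha_j>0$. Two summaries of these exponents appear in our results:
$$q=\sum_{j\in S_1}\alpha_j,\qquad k=\begin{cases}p_0^\star,&\text{if }\alpha_j<1\text{ for some }j\in S_0^\star,\\0,&\text{otherwise.}\end{cases}$$

## 4. The Bernstein–von Mises theorem in growing dimension

### 4.1. Notation and assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\mu-\nu\|_{\rm TV}=\sup_B|\mu(B)-\nu(B)|$. Define the rescaled parameter and score by
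$$u=\frac{\Omega^{1/2}(\theta_{S_0}-\theta^\star_{S_0})}{\sigma},\qquad v_j=\frac{a_j\theta_j}{\sigma^2}\quad(j\in S_1),\qquad z=\frac{\Omega^{-1/2}\nabla_{S_0}\ell_Y(\theta^\star)}{\sigma}.$$
Then $(u,v)$ lies in the cone $\mathcal V=\mathcal V_0\times[0,\infty)^{p_1}$, where $\mathcal V_0=\{u:(\Omega^{-1/2}u)_j\ge0\text{ for }j\in S_0^\star\}$. Let $\Pi$ be the posterior law of $(u,v)$.

In these coordinates the limit of Bochkina and Green (2014) is the probability measure $\mu^\star=\mu_0\otimes\mu_1$ on $\mathcal V$, where
$$\mu_0(du)\propto\prod_{j\in S_0^\star}(\Omega^{-1/2}u)_j^{\alpha_j-1}\,e^{-\|u-z\|^2/2}\,du,\qquad \mu_1=\bigotimes_{j\in S_1}\Gamma(\alpha_j,1).$$
Put
$$B_R=\{(u,v)\in\mathcal V:\|u\|\le R,\ \|v\|_1\le R^2\}.$$
Let $\Theta^\star(\delta)$ be the set of $\theta\in\mathbb R^p$ that corresponds to $B_R$ with $R=\delta a_*/\sigma$. The following assumptions involve $\delta$ and a constant $K\ge1$.

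**Assumption B (Boundary).** $\Theta^\star(\delta)\subseteq\Theta$.

**Assumption M (Moments).** Let $\eta=\|\nabla^2_{S_0,S_0}\ell_Y(\theta^\star)+\Omega\|$ and $e=\nabla_{S_1}\ell_Y(\theta^\star)+a$.

1. $\mathbb E(w^Tz)^4\le K$ for all unit vectors $w$, $\mathbb E\eta^2\le K\sigma^2p_0$, and $\mathbb Ee_j^2\le K\sigma^2$ for all $j\in S_1$.
2. $\mathbb P(|e_j|>a_j/8\text{ for some }j)\le\Delta_M$.

**Assumption S (Smoothness).** $\Omega\succeq K^{-1}I$. With probability at least $1-\Delta_S$, the function $\ell_Y$ is $C^2$ on $\Theta^\star(\delta)$ and satisfies there:

1. $\|\nabla^2\ell_Y(\theta)\|\le K$;
2. $\|\nabla^2_{S_0,S_0}\ell_Y(\theta)-\nabla^2_{S_0,S_0}\ell_Y(\theta^\star)\|\le K\|\theta-\theta^\star\|$ whenever $\theta_{S_1}=0$.

**Assumption P (Prior).** On $\Theta^\star(\delta)$ the prior has density $e^{-U(\theta)}\prod_{j\in S_0^\star\cup S_1}\theta_j^{\alpha_j-1}$, where $0<\alpha_j\le K$ and $U$ is $C^1$ with $\|\nabla U\|_\infty\le K$.

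**Assumption L (Localisation).** The expected posterior probability of $\Theta\setminus\Theta^\star(\delta)$ is at most $\Delta_L$.

By Chebyshev's inequality, M(1) implies M(2) with $\Delta_M=64K\sigma^2p_1/a_*^2$. Sub-Gaussian scores give an exponentially small value. Assumption L concerns a neighbourhood whose radius $\delta a_*$ need not shrink with $\sigma$, and we verify it for concave log-likelihoods in Section 5. The exponents $\alpha_j$ need not be bounded away from zero.

### 4.2. The main result

**Theorem 1.** *For each $K$ there is $\delta_K\in(0,1/(4\sqrt K)]$ with the following property. If Assumptions B, M, S, P and L hold with $0<\delta\le\delta_K$, then*
$$\mathbb E\|\Pi-\mu^\star\|_{\rm TV}\le C\varepsilon+\Delta_M+\Delta_S+\Delta_L,$$
*where $C$ depends only on $K$ and $\delta$, and*
$$\varepsilon=\sigma\sqrt{1+k}\,\Bigl(p_0+\frac{\sqrt{1+p_0+q}}{a_*}\Bigr).$$

Using $q\le Kp_1$ and the Chebyshev bound for $\Delta_M$ gives the following.

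**Corollary 1.** *Let $\sigma^2=1/n\to0$, and let the conditions of Theorem 1 hold with fixed $K$ and $\delta$. Suppose that $a_*$ is bounded away from zero and that $\Delta_S+\Delta_L\to0$. If*
$$(1+k)(p_0^2+p_1)=o(n),\tag{2}$$
*then $\|\Pi-\mu^\star\|_{\rm TV}\to0$ in probability.*

### 4.3. Sharpness of the bound

**Theorem 2.** *Fix $\alpha,\alpha'>0$, and let the prior exponents equal $\alpha$ on $S_0^\star$ and $\alpha'$ on $S_1$. There are $K,c>0$, depending only on $\alpha$ and $\alpha'$, with the following property. Take any $n\ge1$, $p_0\ge1$, $0\le p_0^\star\le p_0$, $p_1\ge0$, $\delta\in(0,\delta_K]$ and $a_*\in(0,1]$, with $a_*=1$ if $p_1=0$. Then there is a correctly specified i.i.d. model with these parameters that satisfies the assumptions of Theorem 1 with $\sigma^2=1/n$ and $\Delta_M=\Delta_S=\Delta_L=0$, and in which, almost surely,*
$$\|\Pi-\mu^\star\|_{\rm TV}\ge c\min\Bigl\{1,\ \sigma\sqrt{1+k}\,\Bigl(p_0+\frac{\sqrt{p_1}}{a_*}\Bigr)\Bigr\}.$$

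For fixed exponents, the upper and lower bounds agree up to constants if $a_*$ is bounded away from zero, or if $p_1\ge p_0$. In particular, condition (2) cannot be weakened.

**Remark 1.** Suppose that every coordinate lies in $S_0^\star$. The critical dimension is then $n^{1/2}$ for every $\alpha\ge1$, and $n^{1/3}$ for every $\alpha<1$. The reason is that for $\alpha<1$ the law $\mu_0$ can have two phases at a distance of order $\sqrt k$, even when $\Omega$ is well conditioned (Lemma 4). A small cubic term in the log-likelihood then changes their relative weights.

### 4.4. Nonasymptotic upper bound

Theorem 1 follows from an inequality for fixed data, which needs no bound on the eigenvalues of $\Omega$.

If $k>0$, let $L$ be the span of the columns of $\Omega^{-1/2}$ indexed by $S_0^\star$. If $k=0$, let $L=\{0\}$. Write $u=s+t$ with $s\in L$ and $t\in L^\perp$. In both cases $\mu_0$ factorises as $\mu_s\otimes\mu_t$, and $\mu_t$ has a density of the form $e^{-V}$ with $\nabla^2V\succeq I$ on an open convex set. Let $z_L$ be the projection of $z$ on $L$, and put $\kappa=1+k+\|z_L\|^2$.

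We write $\partial_j=\partial/\partial v_j$ and
$$|\nabla_vf|_*^2=\sum_{j\in S_1}\min(v_j,1)(\partial_jf)^2.$$

**Theorem 3.** *Let $\alpha_j\le K$ for all $j$. There are $C_0,C,c>0$, depending only on $K$, such that the following holds whenever $R^2\ge C_0(1+p_0+q+\|z\|^2)$.*

*Let $\Pi$ be any probability measure on $\mathcal V$ whose restriction to $B_R$ is proportional to $e^{-r+w}\mu^\star$, where $|w|\le\Delta$. Suppose that $r$ is $C^1$ on $B_R$ and satisfies*
$$\max_j|\partial_jr|\le\tfrac14,\qquad \max\{\|\nabla_ur\|,\,|\nabla_vr|_*\}\le H(u)+G(v).\tag{3}$$
*Here $G\ge0$ is nondecreasing in each coordinate on $[0,\infty)^{p_1}$. The function $H\ge0$ is $\frac14$-Lipschitz on $\{\|u\|\le R\}$, and is extended by $H(u)=H(Ru/\|u\|)$ for $\|u\|>R$. Put*
$$\varepsilon_H=\sup_{s\in L}\frac{\|H(s+\cdot)\|_{L^2(\mu_t)}}{1+\|s\|^2/\kappa},\qquad \varepsilon_G^2=\int G(2v)^2\,\mu_1(dv).$$
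*Then*
$$\|\Pi-\mu^\star\|_{\rm TV}\le C\sqrt\kappa\,(\varepsilon_H+\varepsilon_G)+Ce^{-cR^2}+2\Delta+\Pi(B_R^c).$$

If $k=0$, then $\kappa=1$ and $\varepsilon_H=\|H\|_{L^2(\mu_0)}$, so the leading term has no dimensional factor.

**Remark 2.** Theorem 3 contains Theorem 1 of Bochkina and Green (2014), with their condition S(4) read as tightness of $z$. Take $r=H=G=0$. For fixed $p$ and $R$, their Lemma 4 and their Assumption P give $\Delta\to0$ in probability. Together with their Assumption L, they also show that $\Pi(B_R^c)$ is small for large $R$. It remains to let $\sigma\to0$ and then $R\to\infty$.

## 5. Examples

We first give a rule for verifying Assumption L. It is a dimension-explicit form of the usual convexity argument; compare Brunel (2026).

**Lemma 1.** *Let $F:\mathcal V\to(-\infty,\infty]$ be convex with $F(0,0)=0$, and let $R\ge10(1+\|z\|)$. Suppose that $r_F=F-\|u\|^2/2+z^Tu-\|v\|_1$ is $C^1$ on $B_R$, with*
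$$\|\nabla_ur_F(u,0)\|\le1+\|u\|/4,\qquad \max_j|\partial_jr_F|\le1/4.$$
*Let $\pi$ be a measure on $\mathcal V$ such that*
$$0<\pi\bigl((l+1)B_R\bigr)\le e^{lR^2/10}\,\pi(B_{R/10})<\infty,\qquad l=1,2,\ldots.\tag{4}$$
*Then $e^{-F}\pi$ is finite, and its normalisation gives mass at most $e^{-R^2/10}$ to $B_R^c$. Lebesgue measure satisfies (4) if $R^2\ge60p$.*

**Example 1 (Generalised linear models).** Let $\Theta=[0,\infty)^p$ and
$$\ell_Y(\theta)=\sum_i\{Y_iA_i\theta-b(A_i\theta)\},\qquad \ell^\star=\mathbb E\ell_Y.$$
Assume the following for some $K_0\ge1$.

- The $Y_i$ are independent, and $\mathbb Ee^{x(Y_i-\mathbb EY_i)}\le e^{K_0\sigma^2x^2}$ for all real $x$.
- $\|A\|\le K_0$, $0\le b''\le K_0$ and $|b'''|\le K_0$.
- $\Omega\succeq K_0^{-1}I$, $a_*\ge K_0^{-1}$, and the nonzero coordinates of $\theta^\star$ lie in $[K_0^{-1},K_0]$.

This covers Gaussian regression, and logistic regression for proportions based on $\sigma^{-2}$ trials, with sign constraints that may be misspecified. Take the prior $\prod_{j=1}^p\theta_j^{\alpha-1}$ with $e^{-1/\sigma}\le\alpha\le K_0$. We show in Appendix A.4 that
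$$\mathbb E\|\Pi-\mu^\star\|_{\rm TV}\le C\sigma\sqrt{1+k}\,\bigl(p_0+\sqrt{1+\alpha p_1}\bigr)+Cp_1e^{-c/\sigma^2},\tag{5}$$
with constants depending only on $K_0$.

For the flat prior, the approximation is therefore valid when $p_0^2+p_1=o(\sigma^{-2})$. For $\alpha=1/p$, it is valid with $p$ as large as $e^{1/\sigma}$, provided that $(1+k)p_0^2=o(\sigma^{-2})$.

## 6. The posterior distribution for SPECT with many pixels

### 6.1. Approximation of the posterior distribution

Consider model (1), with $\sigma^2=1/\mathcal T$ and a prior from Section 2.2. Then $\alpha_j=1$ for all $j$, and $k=0$. Let $Z=\{i:A_i\theta^\star=0\}$. The set $S_1$ consists of the pixels for which $a_j=\sum_{i\in Z}A_{ij}$ is positive, and
$$\Omega=\sum_{i\notin Z}\frac{A_{i,S_0}^TA_{i,S_0}}{A_i\theta^\star}.$$
We assume that $\theta^\star\ne0$ and that $\Omega$ is nonsingular. For $i\notin Z$ and $j\in S_1$, define
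$$\lambda_i=\mathcal TA_i\theta^\star,\qquad h_i=\frac{A_{i,S_0}\Omega^{-1}A_{i,S_0}^T}{A_i\theta^\star},\qquad b_{ij}=\frac{A_{ij}}{a_j}.$$
Thus $\lambda_i$ is the mean count of detector $i$, and $h_i\le1$ is its leverage. Under $\mu^\star$, the empty pixel $j$ contributes $b_{ij}$ on average to the mean count of detector $i$. Write $b_{i+}$ and $b_{+j}$ for the row and column sums, and put
$$\tau^2=\max_{i\notin Z}\frac{h_i+b_{i+}\max_jb_{+j}}{\lambda_i}.$$

Let $\varepsilon_\pi$ be the Lipschitz constant of $U$ as a function of $(u,v)$. Let $\varepsilon_-=\mathbb E\mu^\star(\theta\notin\Theta)$ be the expected mass that the approximation puts on images with a negative pixel.

**Theorem 4.** *There is an absolute constant $C$ such that*
$$\varepsilon_-\le\mathbb E\|\Pi-\mu^\star\|_{\rm TV}\le\varepsilon_-+C\Bigl\{\tau\bigl(\sqrt p+p_0^\star\bigr)+\varepsilon_\pi+\sum_{i\notin Z}e^{-\lambda_i/3}\Bigr\}.$$

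No localisation assumption is needed, and the smallest eigenvalue of $\Omega$ enters only through $\varepsilon_\pi$ and $\varepsilon_-$. For the log cosh prior, $\|\nabla U\|_\infty$ is bounded by a constant $C_U$, so that
$$\varepsilon_\pi^2\le C_U^2\Bigl\{\frac{p_0}{\mathcal T\lambda_{\min}(\Omega)}+\frac{p_1}{(\mathcal Ta_*)^2}\Bigr\}.$$

### 6.2. Practical implications

Let $n=\sum_{i\notin Z}\lambda_i$ be the expected number of photons.

**Corollary 2.** *Take the flat prior. Suppose that $p_0^\star=0$, and that $\lambda_i\ge n/(Kp)$, $b_{i+}\le K$ and $b_{+j}\le K$ for all $i\notin Z$ and $j\in S_1$. Put $D=p_0-\sum_jb_{+j}$. Then, with constants depending only on $K$,*
$$\frac{cD^2}{D^2+n+p}\le\mathbb E\|\Pi-\mu^\star\|_{\rm TV}\le\varepsilon_-+\frac{Cp}{\sqrt n}.$$
*If also $|D|\ge p/K$, then $\|\Pi-\mu^\star\|_{\rm TV}\to0$ in probability if and only if $p^2/n\to0$ and $\varepsilon_-\to0$.*

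The lower bound holds for each individual system matrix. It is detected by a single linear functional, the total intensity $\mathcal T\sum_iA_i\theta$, whose mean is shifted by exactly $D$ under the approximation.

## 7. Discussion

The Gaussian–Gamma approximation remains valid well beyond fixed dimension. Boundary coordinates with a gradient of order one cost less than interior coordinates. Boundary coordinates with zero gradient can cost more, if the prior has a pole. Bochkina and Green (2014) observed that a small exponent shortens credible intervals in the directions $S_1$. Our results show that it also reduces the contribution of those directions to the error bound, but can lower the admissible size of $S_0^\star$ from $n^{1/2}$ to $n^{1/3}$.

Some questions remain open. Theorem 2 is a worst-case statement, and its models have data that degenerate at $\theta^\star$, as Poisson data do at zero intensity. We do not know whether a nondegenerate score reduces the factor $\sqrt{1+k}$. Our lower bounds concern $\mu^\star$ itself, and recentred approximations may do better. Finally, we have not treated the curved boundaries considered by Katsevich and Katsevich (2025) and Brunel (2026).

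## Appendix: Proofs

The constants $C$ and $c$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

### A.1. Proof of the main result

We use two known results.

**(F1)** Let $\nu$ have density $e^{-V}$ on an open convex set, with $V$ of class $C^2$ and $\nabla^2V\succeq I$. Let $f$ be bounded and Lipschitz, and let $\nu_f\propto e^{-f}\nu$. Then
$$\operatorname{Var}_\nu f\le\int\|\nabla f\|^2d\nu,\qquad W_2(\nu_f,\nu)^2\le\int\|\nabla f\|^2d\nu_f,$$
where $W_2$ is the quadratic Wasserstein distance. The first inequality is due to Brascamp and Lieb (1976). The second combines the transportation and logarithmic Sobolev inequalities; see Bobkov and Ledoux (2000).

**(F2)** Under a product probability measure on $\mathbb R^m$, if $f\ge0$ is nondecreasing and $g\ge0$ is nonincreasing in each coordinate, then $E(fg)\le Ef\,Eg$ [Harris (1960)].

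We also need two lemmas, which are proved in Appendix A.4.

**Lemma 2.** *If $X\sim\Gamma(\alpha,1)$ with $0<\alpha\le K$, then $\operatorname{Var}f(X)\le C_K\,E\{\min(X,1)f'(X)^2\}$ for all bounded Lipschitz $f$.*

**Lemma 3.** *Let $m$ be a nonzero, locally finite measure on a Euclidean space, with $m(yB)=y^dm(B)$ for all $y>0$ and all Borel sets $B$. Let $\nu\propto e^{-\|x\|^2/2+g(x)}m$, where $|g(x)|\le\|x\|^2/6+b\|x\|$. Then*
$$\int e^{\|x\|^2/12}d\nu\le e^{d+6b^2},\qquad\int\|x\|^4d\nu\le C(1+d+b^2)^2.$$

Lemma 3 applies to $\mu_0$ and $\mu_t$ with $d\le Kp_0$ and $b=\|z\|$. It applies to $\mu_s$ with $d\le Kk$ and $b=\|z_L\|$.

**Proof of Theorem 3.**

*Step 1: extension of $r$.* Put
$$\bar u=u\min(1,R/\|u\|),\qquad \bar v=v\min(1,R^2/\|v\|_1),\qquad \bar r(u,v)=r(\bar u,\bar v).$$
The function $\bar r$ is bounded and Lipschitz on $\mathcal V$, and equals $r$ on $B_R$. The map $u\mapsto\bar u$ is $1$-Lipschitz. Hence the extended $H$ is $\frac14$-Lipschitz, and $\|\nabla_u\bar r\|\le H(u)+G(v)$ when $\|u\|\ne R$.

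When $\|v\|_1>R^2$,
$$\partial_j\bar r=\frac{R^2}{\|v\|_1}\Bigl(\partial_jr-\sum_i\frac{v_i}{\|v\|_1}\partial_ir\Bigr)(\bar u,\bar v).$$
In that region, therefore, $|\partial_j\bar r|\le1/2$ and $|\nabla_v\bar r|_*^2\le\|v\|_1$. Define the nondecreasing function $\bar G(v)=G(v)+\|v\|_1^{1/2}\mathbf 1\{\|v\|_1\ge R^2\}$. Away from the surfaces $\|u\|=R$ and $\|v\|_1=R^2$, we have
$$|\partial_j\bar r|\le\tfrac12,\qquad\max\{\|\nabla_u\bar r\|,|\nabla_v\bar r|_*\}\le H+\bar G.\tag{6}$$

Let $\gamma^2=\int\bar G(2v)^2d\mu_1$. Since $x\mathbf 1\{x\ge R^2\}\le8e^{x/4-R^2/8}$ and $\int e^{\|v\|_1/2}d\mu_1=2^q$, a large enough $C_0$ gives
$$\gamma\le\varepsilon_G+Ce^{-cR^2}.\tag{7}$$

Let $\nu\propto e^{-\bar r}\mu^\star$. Steps 2–4 show that
$$\|\nu-\mu^\star\|_{\rm TV}\le C\sqrt\kappa\,(\varepsilon_H+\gamma).\tag{8}$$
In proving this we may assume that $\varepsilon_H+\gamma\le1$.

*Step 2: the gradient under $\nu$.* Consider the conditional law $\nu(dv\mid u)$. With respect to the law of $2v$ under $\mu_1$, it has density proportional to $\exp(-\bar r-\|v\|_1/2)$. By (6), this density is nonincreasing in each coordinate. Thus (F2) gives
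$$E_\nu(\bar G^2\mid u)\le\gamma^2.\tag{9}$$

Put $\phi(s)=\|H(s+\cdot)\|_{L^2(\mu_t)}$ and $\phi(s,v)=E_\nu(H^2\mid s,v)^{1/2}$. By (F1) and (6),
$$W_2\bigl(\nu(dt\mid s,v),\mu_t\bigr)\le\phi(s,v)+\bar G(v).$$
Since $H$ is $\frac14$-Lipschitz, Minkowski's inequality under an optimal coupling gives
$$\phi(s,v)\le\phi(s)+\tfrac14\{\phi(s,v)+\bar G(v)\}.$$
As $H$ is bounded, we can rearrange this to $\phi(s,v)+\bar G(v)\le\frac43\{\phi(s)+\bar G(v)\}$. Averaging over $v$ and using (9), we obtain
$$E_\nu\{(H+\bar G)^2\mid s\}^{1/2}\le\tfrac43\{\phi(s)+\gamma\}.\tag{10}$$

*Step 3: the conditional law given $s$.* Variance is subadditive under product measures. So (F1) and Lemma 2 give, under $\mu_t\otimes\mu_1$,
$$\operatorname{Var}f\le C\,E\bigl(\|\nabla_tf\|^2+|\nabla_vf|_*^2\bigr).$$
Take $f$ to be the square root of the density of $\nu(\cdot\mid s)$ with respect to $\mu_t\otimes\mu_1$. Then $\operatorname{Var}f=1-(Ef)^2$, which bounds the squared total variation distance between these laws. Since $\nabla f=-f\nabla\bar r/2$, it follows from (6) and (10) that
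$$\|\nu(\cdot\mid s)-\mu_t\otimes\mu_1\|_{\rm TV}\le C\{\phi(s)+\gamma\}.\tag{11}$$
This proves (8) when $k=0$.

*Step 4: the marginal law of $s$.* The marginal is $\nu_s\propto e^{-\rho}\mu_s$, where
$$\rho(s)=-\log\int e^{-\bar r}d(\mu_t\otimes\mu_1)+\text{constant},\qquad\rho(0)=0.$$
The function $\rho$ is Lipschitz, and $\nabla\rho(s)=E_\nu(\nabla_s\bar r\mid s)$ at interior points with $\|s\|\ne R$. By (10), $\|\nabla\rho\|\le\frac43(\phi+\gamma)$.

We have both $\phi(s)\le\varepsilon_H+\|s\|/4$ and $\phi(s)\le\varepsilon_H(1+\|s\|^2/\kappa)$. Integrating along the segment from $0$ to $s$ gives
$$|\rho(s)|\le\tfrac43\|s\|+\tfrac16\|s\|^2,\qquad|\rho(s)|\le\tfrac43(\varepsilon_H+\gamma)\|s\|(1+\|s\|^2/\kappa).\tag{12}$$
By the first inequality and Lemma 3, $E\|s\|^4\le C\kappa^2$ under both $\nu_s$ and $\mu_s$.

Let $s\sim\nu_s$ and $s'\sim\mu_s$ be independent. Then
$$\|\nu_s-\mu_s\|_{\rm TV}\le\|\nu_s\otimes\mu_s-\mu_s\otimes\nu_s\|_{\rm TV}=E\bigl(1-e^{\rho(s)-\rho(s')}\bigr)_+\le E|\rho(s)|+E|\rho(s')|.$$
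By the second inequality in (12), this is at most $C\sqrt\kappa(\varepsilon_H+\gamma)$. The average of (11) under $\nu_s$ is at most $C(\varepsilon_H+\gamma)$. Adding the two bounds proves (8).

*Step 5: return to $\Pi$.* Lemma 3 and Markov's inequality give
$$\mu^\star(B_R^c)\le e^{Kp_0+6\|z\|^2-R^2/12}+2^qe^{-R^2/2}\le Ce^{-cR^2}.$$
The laws $\Pi(\cdot\mid B_R)$ and $\nu(\cdot\mid B_R)$ have density ratio at least $e^{-2\Delta}$, so their distance is at most $2\Delta$. Also $\nu(B_R^c)\le\mu^\star(B_R^c)+\|\nu-\mu^\star\|_{\rm TV}$. Hence
$$\|\Pi-\mu^\star\|_{\rm TV}\le\Pi(B_R^c)+2\Delta+\mu^\star(B_R^c)+2\|\nu-\mu^\star\|_{\rm TV}.$$
The theorem follows from (7), (8) and $\kappa\le R^2$. ∎

**Proof of Theorem 1.** Put $\sigma_*=\sigma/a_*$, $R=\delta/\sigma_*$ and $M=1+p_0+\|z\|^2$. We may assume that $\varepsilon$, and hence $\sigma_*$, is smaller than a constant depending on $K$ and $\delta$.

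Let $\mathcal A$ be the event on which the bounds of Assumption S hold and
$$|e_j|\le a_j/8\ \text{ for all }j,\qquad\eta\le\delta,\qquad R^2\ge\max(C_0,200)(M+q).$$
By Assumption M and Markov's inequality, $\mathbb P(\mathcal A^c)\le\Delta_M+\Delta_S+C\varepsilon^2$.

On $B_R$ we have $\Pi\propto e^{-r}\mu^\star$, where
$$r=U(\theta)-\frac{\ell_Y(\theta)-\ell_Y(\theta^\star)}{\sigma^2}+z^Tu-\frac{\|u\|^2}2-\|v\|_1.$$
Write $x=\theta_{S_0}-\theta^\star_{S_0}$, so that $\|x\|\le\sqrt K\sigma\|u\|$ and $\|\theta_{S_1}\|\le\sigma\sigma_*\|v\|$. Differentiation gives
$$\nabla_ur=\sigma\Omega^{-1/2}\nabla_{S_0}U-\sigma^{-1}\Omega^{-1/2}\{\nabla_{S_0}\ell_Y(\theta)-\nabla_{S_0}\ell_Y(\theta^\star)+\Omega x\},$$
$$\partial_jr=\frac{\sigma^2\nabla_jU-e_j-d_j}{a_j},\qquad d=\nabla_{S_1}\ell_Y(\theta)-\nabla_{S_1}\ell_Y(\theta^\star).$$

Work on $\mathcal A$. Passing from $\theta^\star$ to $(\theta_{S_0},0)$ and then to $\theta$ shows that the vector in braces has norm at most $\eta\|x\|+K\|x\|^2/2+K\|\theta_{S_1}\|$. Moreover, on $B_R$,
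$$\|d\|/a_*\le K^{3/2}\sigma_*\|u\|+K\sigma_*^2\|v\|\le K^{3/2}\delta+K\delta^2.$$
Thus $|\partial_jr|\le1/4$ when $\delta$ and $\sigma_*$ are small. The second part of (3) holds with
$$H(u)=C_1\{(\eta+\sigma_*)\|u\|+\sigma\|u\|^2\},$$
$$G(v)=C_1\sigma_*\bigl(\sqrt{p_0}+\|v\|+\|v\|_1^{1/2}\bigr)+a_*^{-1}\Bigl(\sum_je_j^2v_j\Bigr)^{1/2},$$
where $C_1$ depends only on $K$. On $\{\|u\|\le R\}$ the Lipschitz constant of $H$ is at most $C_1(3\delta+\sigma_*)$. This is at most $1/4$ if $\delta_K$ and $\sigma_*$ are small.

The extension of $H$ is bounded by the same formula. By Lemma 3, $\int\|t\|^4d\mu_t\le CM^2$. Since $\kappa\le M$, we have $M+\|s\|^2\le M(1+\|s\|^2/\kappa)$. Hence
$$\varepsilon_H\le C\{(\eta+\sigma_*)\sqrt M+\sigma M\}.$$
The first two moments of $\Gamma(\alpha_j,1)$ are at most $C\alpha_j$, so
$$\varepsilon_G^2\le C\Bigl\{\sigma_*^2(p_0+q)+a_*^{-2}\sum_j\alpha_je_j^2\Bigr\}.$$

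Assumption M gives $\mathbb E\kappa^2\le C(1+k)^2$ and $\mathbb EM^2\le C(1+p_0)^2$. Together with its bounds on $\eta$ and $e$, the Cauchy–Schwarz inequality yields $\mathbb E\{\sqrt\kappa(\varepsilon_H+\varepsilon_G)\mathbf 1_{\mathcal A}\}\le C\varepsilon$. Finally, $e^{-cR^2}\le C\sigma_*\le C\varepsilon$. We apply Theorem 3 on $\mathcal A$ with $\Delta=0$ and take expectations. ∎

### A.2. Proof of the lower bound

The next lemma builds a Curie–Weiss interaction into a tilted truncated Gaussian law. The mechanism of that phase transition is classical; see Ellis and Newman (1978).

**Lemma 4.** *Let $0<\alpha<1$. There are $K_1,k_0,c>0$ with the following property. For every $k\ge k_0$ there are a symmetric matrix $\Sigma$, with $K_1^{-1}I\preceq\Sigma\preceq K_1I$, and a unit vector $w$ such that, under the law proportional to*
$$\prod_{j=1}^kx_j^{\alpha-1}\,e^{-x^T\Sigma x/2}\quad\text{on }(0,\infty)^k,$$
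*the variable $w^Tx$ is symmetric and $P(|w^Tx|\ge c\sqrt k)\ge1/2$.*

**Proof.** Let $P_g$ be the law on $(0,\infty)$ with density $y^{\alpha-1}e^{-(y-g)^2/2-\psi(g)}$, where $\psi(g)$ is the normalising term. Its variance is $1+\psi''(g)$.

Splitting the normalising integral at $g/2$ shows that $\psi(g)\to-\infty$ as $g\to\infty$. Restricting it to $[g,g+1]$ shows that $\psi(g)\ge(\alpha-1)\log(g+1)-1/2$. A concave function tending to $-\infty$ decreases at least linearly, so $\psi$ is not concave on $(0,\infty)$. Hence there are $V>1$ and a compact interval $J\subset(0,\infty)$ of positive length on which the variance of $P_g$ is at least $V$. Let $g_0$ be the midpoint of $J$, let $m_0$ be the mean of $P_0$, and fix $\beta\in(1/V,1)$.

Let $m=\lfloor\vartheta k\rfloor$, where $\vartheta\le1/4$ will be chosen below. Split $x=(y,y',y'')$ into blocks of lengths $m$, $m$ and $k-2m$. Put
$$g=\frac{g_0}{m_0}\,\frac{\sum_iy_i''}{k-2m},\qquad W=w^Tx=\frac{\sum_i(y_i-y_i')}{\sqrt{2m}},$$
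and define $\Sigma$ by
$$x^T\Sigma x=\|y''\|^2+\|y-g\mathbf 1\|^2+\|y'-g\mathbf 1\|^2-\beta W^2.$$
By Cauchy–Schwarz,
$$W^2\le\|y-g\mathbf 1\|^2+\|y'-g\mathbf 1\|^2.\tag{13}$$
The linear map $x\mapsto(y-g\mathbf 1,y'-g\mathbf 1,y'')$ and its inverse have norms at most $1+g_0/m_0$. With (13), this gives the bounds on $\Sigma$. Exchanging $y$ and $y'$ shows that $W$ is symmetric.

The marginal law of $y''$ is proportional to $Z(g)P_0^{\otimes(k-2m)}$. Here $Z(g)=e^{2m\psi(g)}E_ge^{\beta W^2/2}$, and $E_g$ refers to $P_g^{\otimes2m}$. By (13), for all $g$,
$$Z(g)\le\bigl\{1/\alpha+\sqrt{2\pi/(1-\beta)}\bigr\}^{2m}\le e^{Cm}.$$
On $J$ we have $Z(g)\ge e^{2m\psi(g)}\ge e^{-Cm}$. Under $P_0^{\otimes(k-2m)}$, Chernoff's inequality bounds the probability that $g\notin J$ by $2e^{-c_1k}$. Neither $C$ nor $c_1$ depends on $\vartheta$. Thus, for small $\vartheta$ and large $k$,
$$P(g\notin J)\le\frac{2e^{2Cm-c_1k}}{1-2e^{-c_1k}}\le\frac14.$$

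Now let $g\in J$. For any $b>0$ we have $\beta W^2/2\ge b\sqrt{2m}\,W-b^2m/\beta$. Therefore
$$E_ge^{\beta W^2/2}\ge\bigl[e^{-b^2/\beta}E_g\cosh\{b(y_1-y_1')\}\bigr]^m\ge\bigl[e^{-b^2/\beta}(1+b^2V)\bigr]^m=e^{c_2m}.$$
Since $V>1/\beta$, we have $c_2>0$ for small $b$. It follows that $P(W^2\le c_2m\mid y'')\le e^{-c_2m/2}\le1/4$ for large $k$. Hence $P(W^2>c_2m)\ge9/16$. ∎

**Proof of Theorem 2.** Throughout, terms involving $S_1$ are omitted if $p_1=0$.

*The model.* Let $\theta_j^\star=1$ on $S_0\setminus S_0^\star$, and let $a_j=a_*$ on $S_1$. Below we choose $\Omega$, with eigenvalues between positive constants, and a linear form $\omega$ of norm one. With $y=\Omega^{1/2}(\theta_{S_0}-\theta_{S_0}^\star)$, define
$$f(\theta)=\frac{\|y\|^2}2+a_*\|\theta_{S_1}\|_1+\omega(y)\Bigl(\|y\|^2+\frac{\|\theta_{S_1}\|_1}{\sqrt{p_1}}\Bigr),\qquad\theta\in\Theta=\Theta^\star(\delta).$$
Since $|\omega(y)|\le a_*/4$, we have $f>0$ except at $\theta^\star$, where $f=0$.

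Let the observations be i.i.d. $\operatorname{Poisson}(f(\theta))$, and take the prior of Assumption P with $U=0$. Under $\theta^\star$ all observations vanish. Hence $\ell_Y=\ell^\star=-f$, and $z$, $\eta$ and $e$ are zero. The Hessian of $f$ is bounded and Lipschitz, uniformly in the dimensions. So all the assumptions hold with $\Delta_M=\Delta_S=\Delta_L=0$. With $R=\delta a_*/\sigma$,
$$\Pi\propto\mathbf 1_{B_R}e^{-r}\mu^\star,\qquad r=\sigma\omega(u)X,\qquad X=\|u\|^2+\frac{\|v\|_1}{a_*\sqrt{p_1}}.$$

*The size of $X$.* Put $m=p_0+\sqrt{p_1}/a_*$. Under $\mu^\star$, the variables $\|u\|^2/2$ and $\|v\|_1$ have Gamma laws with shapes $(p_0-p_0^\star+\alpha p_0^\star)/2$ and $\alpha'p_1$. A $\Gamma(d,1)$ variable is below $bd$ with probability at most $(eb)^d$, for $b<1$. Hence $EX\le Cm$, and $\mu^\star(X<c_1m)\to0$ as $c_1\to0$, uniformly in the dimensions and in $a_*$.

*Two separated sets.* We construct sets $D_+$ and $D_-$, each with $\mu^\star$-mass at least a constant $c_0>0$, such that
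$$\inf_{D_+}r-\sup_{D_-}r\ge T:=c\,\sigma\sqrt{1+k}\,m.$$

Suppose first that $\alpha<1$ and $k\ge k_0$. Let $\Omega$ be block diagonal, with the block $\Sigma$ of Lemma 4 on $S_0^\star$ and the identity elsewhere. Let $\omega(u)$ be the positive multiple of $w^T\theta_{S_0^\star}/\sigma$ that has norm one; the multiplier is at least $K_1^{-1/2}$. For small $c_1$ and $c_2$, take
$$D_+=\{\omega\ge c_2\sqrt k,\ X\ge c_1m\},\qquad D_-=\{\omega\le0\}.$$

In all other cases $k$ is bounded. Take $\Omega=I$ and $\omega(u)=u_1$. Then $u_1$ is independent of $X-u_1^2$, and has one of two fixed laws. Choose $c_1$ small and $C_2$ large, and take
$$D_+=\{u_1\ge1,\ X\ge c_1m\},\qquad D_-=\Bigl\{|u_1|\le\frac{c_1}{2(C_2+1)},\ X-u_1^2\le C_2m\Bigr\}.$$

*Conclusion.* If $\mu^\star(B_R^c)\ge c_0/2$, then the distance is at least $c_0/2$. Otherwise both sets $D_\pm\cap B_R$ have mass at least $c_0/2$. The density $d\Pi/d\mu^\star$ is then either at least $e^{T/2}$ throughout $D_-\cap B_R$, or at most $e^{-T/2}$ throughout $D_+\cap B_R$. In both cases the distance is at least $c_0(1-e^{-T/2})/2$. ∎

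### A.3. Proofs for SPECT

**Proof of Theorem 4.** The lower bound holds because the posterior is supported on $\Theta$. For the upper bound we may assume that $\tau(\sqrt p+p_0^\star)$ is below a small absolute constant, that $\varepsilon_\pi\le1/10$, and that all $\lambda_i\ge1$. Sums over $i$ and $l$ run over the complement of $Z$.

*The remainder.* Put $c_i=\Omega^{-1/2}A_{i,S_0}^T/\sqrt{A_i\theta^\star}$. Then $\|c_i\|^2=h_i$ and $\sum_ic_ic_i^T=I$. In particular $\|\sum_iw_ic_i\|\le\|w\|$ for every vector $w$, and $\sum_ih_i^2/\lambda_i\le\tau^2p_0$.

Let $Q$ be the matrix with entries $b_{ij}/\sqrt{\lambda_i}$. Since $(\sum_jb_{ij}w_j)^2\le b_{i+}\sum_jb_{ij}w_j^2$, we have $\|Q\|\le\tau$. Define
$$\xi_i=\frac{N_i-\lambda_i}{\sqrt{\lambda_i}},\qquad x_i=\frac{c_i^Tu}{\sqrt{\lambda_i}},\qquad y_i=\frac{(Qv)_i}{\sqrt{\lambda_i}}\ge0,\qquad\Xi=\sum_i\xi_i\frac{c_ic_i^T}{\sqrt{\lambda_i}}.$$
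Then $z=\sum_i\xi_ic_i$ and $A_i\theta=(1+x_i+y_i)A_i\theta^\star$.

The detectors in $Z$ record nothing, and together contribute $\|v\|_1$ to the negative log-likelihood. So the negative log posterior density is, up to a constant,
$$F=\sum_i\{\lambda_i(x_i+y_i)-N_i\log(1+x_i+y_i)\}+\|v\|_1+U(\theta)-U(\theta^\star).$$
We use this formula on all of $\mathcal V$, with $F=\infty$ if some $1+x_i+y_i\le0$. Then $F$ is convex.

Let $r=F-\|u\|^2/2+z^Tu-\|v\|_1$. Direct differentiation gives
$$\nabla_ur=\nabla_uU+\Xi u+\sum_ic_i\frac{N_i}{\sqrt{\lambda_i}}\Bigl\{\frac{y_i}{(1+x_i)(1+x_i+y_i)}-\frac{x_i^2}{1+x_i}\Bigr\},$$
$$\nabla_vr=\nabla_vU-Q^T\xi+Q^T\Bigl(\frac{N_i}{\sqrt{\lambda_i}}\,\frac{x_i+y_i}{1+x_i+y_i}\Bigr)_i.$$

*Moments of the data.* The $\xi_i$ are independent, with mean $0$, variance $1$ and fourth moment $3+1/\lambda_i\le4$. Hence
$$\mathbb E(w^Tz)^4\le4\|w\|^4,\qquad\mathbb E\|Q^T\xi\|^2\le\tau^2p_1.\tag{14}$$
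Put $M_i=c_ic_i^T/\sqrt{\lambda_i}$. Then $\sum_iM_i^2\preceq\tau^2I$ and $\operatorname{tr}(M_iM_lM_iM_l)\le\operatorname{tr}(M_i^2M_l^2)$. Expanding the fourth power gives
$$\mathbb E\|\Xi\|^4\le\mathbb E\operatorname{tr}\Xi^4\le4\operatorname{tr}\Bigl\{\Bigl(\sum_iM_i^2\Bigr)^2\Bigr\}\le4\tau^4p_0.\tag{15}$$

*Application of Theorem 3.* Take $R=1/(100\tau)$. Let $\mathcal A$ be the event on which $N_i\le2\lambda_i$ for all $i$ and
$$\|\Xi\|\le\tfrac1{10},\qquad\|Q^T\xi\|\le\tfrac1{10},\qquad R^2\ge\max(C_0,200)(1+p+\|z\|^2).$$
By Chernoff's inequality, (14) and (15), $\mathbb P(\mathcal A^c)\le\sum_ie^{-\lambda_i/3}+C\tau^2p$.

On $B_R$ we have $|x_i|\le\tau R=1/100$. Put $\Psi(u)=\{\sum_i(c_i^Tu)^4/\lambda_i\}^{1/2}$. On $\mathcal A$, the derivative formulae give
$$\|\nabla_ur\|\le\varepsilon_\pi+\|\Xi u\|+4\Psi(u)+8\tau\|v\|,$$
$$\|\nabla_vr\|\le\varepsilon_\pi+\|Q^T\xi\|+4\tau(\|u\|+\tau\|v\|)\le1/4.$$
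Thus (3) holds with
$$H(u)=\|\Xi u\|+4\tau\|u\|+4\Psi(u),\qquad G(v)=\varepsilon_\pi+\|Q^T\xi\|+8\tau\|v\|.$$
On $\{\|u\|\le R\}$, the map $u\mapsto(\sqrt{\lambda_i}x_i^2)_i$ has derivative of norm at most $2\max_i|x_i|\le1/50$. So $H$ has Lipschitz constant at most $1/10+4\tau+4/50\le1/4$ there.

Since $H(0)=0$ and $G(0)\le1$, Lemma 1 applies with Lebesgue measure. It shows that $\widetilde\Pi\propto e^{-F}du\,dv$ is a probability measure on $\mathcal V$, with $\widetilde\Pi(B_R^c)\le e^{-R^2/10}$. The extension of $H$ is bounded by the formula for $H$, so Theorem 3 gives, on $\mathcal A$,
$$\|\widetilde\Pi-\mu^\star\|_{\rm TV}\le C\bigl(\|H\|_{L^2(\mu_0)}+\varepsilon_\pi+\|Q^T\xi\|+\tau\sqrt p\bigr).\tag{16}$$
The posterior $\Pi$ is $\widetilde\Pi$ conditioned on $\theta\in\Theta$. Therefore
$$\|\Pi-\mu^\star\|_{\rm TV}\le\mu^\star(\theta\notin\Theta)+2\|\widetilde\Pi-\mu^\star\|_{\rm TV}.\tag{17}$$

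*The size of $H$.* Let $P$ be the projection on the orthogonal complement of the columns of $\Omega^{-1/2}$ indexed by $S_0^\star$. In the rest of this proof, $t=Pu$ and $s=u-t$, and $\bar E$ averages over both the data and $u\sim\mu_0$.

Given the data, $t\sim N(Pz,P)$, and Lemma 3 applies to $s$ with $d=p_0^\star$. So (14) gives
$$\bar E(w^Tt)^4\le C\|w\|^4,\qquad\bar E\|s\|^4\le C(1+p_0^\star)^2,\qquad\bar E\|u\|^2\le Cp_0.$$
Since $\Psi(s)^2\le\tau^2\|s\|^4$, it follows that
$$\bar E\Psi(u)^2\le C\sum_ih_i^2/\lambda_i+C\tau^2(1+p_0^\star)^2\le C\tau^2\{p_0+(p_0^\star)^2\}.$$
By (15) and Cauchy–Schwarz,
$$\bar E\|\Xi s\|^2\le C\tau^2\sqrt{p_0}\,(1+p_0^\star)\le C\tau^2\{p_0+(p_0^\star)^2\}.$$

Next, $\bar E\|\Xi t\|^2\le\mathbb E\operatorname{tr}\Xi^2+\mathbb E\|\Xi Pz\|^2$, and $\mathbb E\operatorname{tr}\Xi^2=\sum_ih_i^2/\lambda_i$. Write
$$\Xi Pz=\sum_{i,l}\xi_i\xi_l\,g_{il},\qquad g_{il}=c_i(c_i^TPc_l)/\sqrt{\lambda_i}.$$
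The variables $1$, $\xi_i^2-1$ and $\xi_i\xi_l$ $(i<l)$ are orthogonal. Hence
$$\mathbb E\|\Xi Pz\|^2\le\Bigl\|\sum_ig_{ii}\Bigr\|^2+3\sum_{i,l}\|g_{il}\|^2\le4\sum_ih_i^2/\lambda_i\le4\tau^2p_0.$$

Altogether, $\bar EH^2\le C\tau^2\{p_0+(p_0^\star)^2\}$. Taking expectations in (16) and (17), and adding $\mathbb P(\mathcal A^c)$, completes the proof. ∎

**Proof of Corollary 2.** Since $h_i\le1$, we have $\tau^2\le Cp/n$. At most $Kp$ detectors lie outside $Z$, so $\sum_ie^{-\lambda_i/3}\le3\sum_i\lambda_i^{-1}\le3K^2p^2/n$. The upper bound now follows from Theorem 4, as it is trivial when $p^2>n$.

For the lower bound, put $W=\mathcal T\sum_iA_i\theta$, summed over all detectors, and $N=\sum_iN_i$. The posterior density on the orthant is $e^{-W}$ times a function that is homogeneous of degree $N$. Thus $W\sim\Gamma(N+p,1)$ under $\Pi$.

Put $u^\circ=\Omega^{1/2}\theta^\star_{S_0}/\sigma$. Then $c_i^Tu^\circ=\sqrt{\lambda_i}$, so $u^\circ=\sum_i\sqrt{\lambda_i}c_i$, $\|u^\circ\|^2=n$ and $z^Tu^\circ=N-n$. Moreover,
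$$W=n+u^Tu^\circ+\sum_j(1+b_{+j})v_j.$$
Under $\mu^\star$ we have $u\sim N(z,I)$. So $W$ has mean $N+p-D$ and variance at most $n+(1+K)^2p$.

Let $\bar m$ be the average of the two means of $W$. By Cauchy–Schwarz,
$$D^2=\Bigl\{\int(W-\bar m)\,d(\Pi-\mu^\star)\Bigr\}^2\le2\|\Pi-\mu^\star\|_{\rm TV}\int(W-\bar m)^2d(\Pi+\mu^\star).$$
The last integral is at most $D^2/2+N+n+Cp$. Since $\mathbb EN=n$, Jensen's inequality gives the lower bound. The final assertion follows from the two bounds and the first inequality of Theorem 4. ∎

### A.4. Auxiliary results

**Proof of Lemma 1.** On $B_R$ we have $|r_F|\le\|u\|+\|u\|^2/8+\|v\|_1/4$. Hence
$$\tfrac38\|u\|^2+\tfrac34\|v\|_1-\tfrac R{10}\|u\|\le F\le\tfrac58\|u\|^2+\tfrac54\|v\|_1+\tfrac R{10}\|u\|.$$
So $F\le3R^2/100$ on $B_{R/10}$. Also $F\ge R^2/4$ at the points of $B_R$ where $\|u\|=R$ or $\|v\|_1=R^2$. By convexity along rays, $F\ge lR^2/4$ outside $lB_R$.

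Summing over the shells $(l+1)B_R\setminus lB_R$ and using (4), we get
$$\frac{\int_{B_R^c}e^{-F}d\pi}{\int_{B_{R/10}}e^{-F}d\pi}\le\sum_{l\ge1}e^{-0.12\,lR^2}\le e^{-R^2/10},$$
since $R\ge10$. For Lebesgue measure, the ratio of the two masses in (4) is at most $(200l)^p\le e^{6lp}$. ∎

**Proof of Lemma 2.** We use the standard test-function argument for one-dimensional spectral gaps; see Chen and Wang (1997). Let $m$ be the density of $X$, let $X'$ be an independent copy of $X$, and put $g(x)=e^{x/2}$. For $x<y$, Cauchy–Schwarz gives
$$\{f(y)-f(x)\}^2\le\{g(y)-g(x)\}\int_x^yf'^2/g'.$$
Therefore
$$\operatorname{Var}f(X)\le\int_0^\infty\frac{f'(x)^2}{g'(x)}J(x)\,dx,\qquad J(x)=E\bigl[\{g(X')-g(X)\}\mathbf 1\{X<x<X'\}\bigr].$$
For $x\le1$,
$$J(x)\le P(X<x)\{Eg(X')-1\}\le\frac{x^\alpha}{\Gamma(\alpha)}\,\frac{2^\alpha-1}\alpha\le C_K\,x\,m(x).$$
For $x\ge1$,
$$J(x)\le\int_x^\infty gm=g(x)m(x)\int_0^\infty(1+y/x)^{\alpha-1}e^{-y/2}dy\le C_K\,g(x)m(x).$$
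Since $g'=g/2\ge1/2$, the lemma follows. ∎

**Proof of Lemma 3.** We have $|g(x)|\le\|x\|^2/4+3b^2$. By homogeneity,
$$\int e^{\|x\|^2/12}d\nu\le e^{6b^2}\,\frac{\int e^{-\|x\|^2/6}dm}{\int e^{-3\|x\|^2/4}dm}=e^{6b^2}(9/2)^{d/2}\le e^{d+6b^2}.$$
Thus $\nu\{\|x\|^2>12(d+6b^2+y)\}\le e^{-y}$ for $y>0$, which gives the bound on the fourth moment. ∎

**Proof of (5).** Here $\varepsilon$ has the same order as the first term on the right of (5), and we may assume that it is small.

The Hessian $-A^T\operatorname{diag}\{b''(A_i\theta)\}A$ is nonrandom, bounded by $K_0^3$ and $K_0^4$-Lipschitz. So $\eta=0$ and $\Delta_S=0$. The linear forms of the centred score are sub-Gaussian, which gives Assumption M with $\Delta_M=2p_1e^{-c/\sigma^2}$. Assumptions B and P hold for a small fixed $\delta$, with $U=(1-\alpha)\sum_{j\in S_0\setminus S_0^\star}\log\theta_j$.

It remains to bound $\Delta_L$. We apply Lemma 1 to $F=\{\ell_Y(\theta^\star)-\ell_Y(\theta)\}/\sigma^2$ and the prior $\pi$, with $R=\delta a_*/\sigma$. Its conditions on $R$ and $r_F$ hold on the event $\mathcal A$ from the proof of Theorem 1, by the estimates made there with $U=0$.

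Both sets in (4) are products of a $u$-part and a $v$-part. The $v$-parts have mass ratio $\{100(l+1)\}^q$. In the coordinates $\theta_{S_0}$, the $u$-part of $(l+1)B_R$ lies in a cube of half-width $Cl$ about $\theta^\star_{S_0}$. The $u$-part of $B_{R/10}$ contains the nonnegative part of a cube of half-width $c/\sqrt{p_0}$ about the same point. In each coordinate, the ratio of the masses of the two intervals under $\theta^{\alpha-1}d\theta$ is at most $(Cl\sqrt{p_0})^{K_0+1}/\min(\alpha,1)$.

The logarithm of the full ratio is thus at most
$$Cl\{q+p_0\log(2+p_0)+p_0/\sigma\},$$
which is below $lR^2/10$ for small $\varepsilon$. Hence $\Delta_L\le e^{-R^2/10}+C\varepsilon^2+\Delta_M$, and Theorem 1 gives (5). ∎

## References

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* **10** 1028–1052.

Bochkina, N. A. and Green, P. J. (2014). The Bernstein–von Mises theorem and nonregular models. *Ann. Statist.* **42** 1850–1878.

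Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

Brunel, V.-E. (2026). Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256.

Chen, M.-F. and Wang, F.-Y. (1997). Estimation of spectral gap for elliptic operators. *Trans. Amer. Math. Soc.* **349** 1239–1267.

Dehaene, G. P. (2019). A deterministic and computable Bernstein–von Mises theorem. arXiv:1904.02505.

Ellis, R. S. and Newman, C. M. (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete* **44** 117–139.

Green, P. J. (1990). Bayesian reconstructions from emission tomography data using a modified EM algorithm. *IEEE Trans. Med. Imag.* **9** 84–93.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

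Huggins, J. H., Campbell, T., Kasprzak, M. and Broderick, T. (2018). Practical bounds on the error of Bayesian posterior approximations: A nonasymptotic approach. arXiv:1809.09505.

Kasprzak, M. J., Giordano, R. and Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. arXiv:2209.14992.

Katsevich, A. (2023a). The Laplace approximation accuracy in high dimensions: A refined analysis and new skew correction. arXiv:2306.07262.

Katsevich, A. (2023b). Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

Katsevich, A. and Katsevich, A. (2025). Asymptotic analysis of rare events in high dimensions. arXiv:2511.13559.

Panov, M. and Spokoiny, V. (2015). Finite sample Bernstein–von Mises theorem for semiparametric problems. *Bayesian Anal.* **10** 665–710.

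van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press, Cambridge.

Wang, R., Chen, X. and Chewi, S. (2026). Sampling from constrained Gibbs measures: With applications to high-dimensional Bayesian inference. arXiv:2602.22369.
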